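# A Jury Theorem for Any Number of Alternatives: Minimax Voting in the Condorcet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the best alternative can be selected, in the worst case, in the Condorcet model. The ground truth is a tournament on $m$ alternatives in which one alternative beats all others. Each of $n$ voters reports every pairwise comparison with independent errors of probability $p<1/2$, so votes may contain cycles. Let $J_n$ be the error probability of majority voting between two alternatives.

We prove that for all $m\ge3$, $n$ and $p$, the minimax error is $J_n+\Theta(J_{2n})$, with absolute constants. The upper bound is attained by a polynomial-time rule that does not depend on $p$ and satisfies anonymity, neutrality, monotonicity and the Condorcet criterion. In contrast, for fixed $p$, the Bayesian estimator recommended for this model by Azari Soufiani, Parkes and Xia needs $\Theta(\log m)$ voters, and below a sharp threshold its worst-case error tends to $1$. We also treat very weak electorates. If $\kappa=n\ln^2\frac{1-p}{p}$ is small and $m\ge1/\kappa$, the best success probability that can be guaranteed is $\Theta(\kappa\sqrt{\ln(1/\kappa)})$.

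## 1 Introduction

A vote can be read as a noisy measurement of a correct decision. For two alternatives, the Condorcet Jury Theorem [7] says that the error probability $J_n$ of a majority of $n$ independent voters tends to zero, and it does so exponentially fast. For more alternatives, Condorcet applied the same noise to every pair. If there are many alternatives, even the best one will then lose many of its majority contests by accident.

Azari Soufiani, Parkes and Xia [2] treat the choice of a winner as a statistical decision problem. They derive a Bayesian estimator $f_B^1$ for the Mallows model and a Bayesian estimator $f_B^2$ for the Condorcet model. They recommend $f_B^2$, which is computable in polynomial time, although it fails the Condorcet criterion. Its optimality holds on average over a uniformly random ground truth, and they leave estimators that minimize the maximum expected regret for future work. This leads to our question: *How reliably can a voting rule find the best alternative when nothing is assumed about the number of other alternatives or the true relation among them?*

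We answer it for the Condorcet model with its original sample space, in which a vote is any tournament. Write $\varphi=p/(1-p)$, $\rho=(2\sqrt{p(1-p)})^n$, and $R^*$ for the minimax regret. The main result (Theorems 3 and 4) is that there are absolute constants $C_1,C_2>0$ such that, for all $m\ge3$, $n$ and $\varphi$,
$$J_n+C_1J_{2n}\ \le\ R^*\ \le\ J_n+C_2J_{2n}.$$
Thus all alternatives beyond the second together cost a constant multiple of the error of a jury twice as large. For fixed $\varphi$ and $n\to\infty$ we get $R^*=(1+o(1))J_n$, uniformly in $m$. The upper bound comes from a new polynomial-time rule, the *sieve rule*. The lower bound holds even if the ground truth is known to be a linear order.

Our value of $C_2$ is very large, so we also give a bound with constant $1$. Compute the posterior of the *Mallows* model with dispersion $\sqrt\varphi$, draw a ranking from it, and elect its top. The regret is less than $\rho$, the usual Chernoff bound on $J_n$ (Theorem 2). For example, with $p=1/4$, $33$ voters find the best alternative with probability above $99\%$, for every $m$. With the same voters, the worst-case success probability of $f_B^2$ tends to $0$ as $m$ grows (Theorem 5). Finally, Theorem 6 determines the order of $1-R^*$ when the electorate is very weak and $m$ is large. Table 1 compares the rules.

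| | Anonymity, neutrality, monotonicity | Majority, Condorcet | Complexity | Worst-case regret, supremum over $m$ |
|---|---|---|---|---|
| $f_B^2$ | Y | N | $\mathsf P$ (rational $\varphi$) | $1$ (Thm. 5) |
| $f_B^1$ run at $\sqrt\varphi$ | Y | not for all $\varphi$ | $\mathsf{NP}$-hard | $\le\rho/(1-\rho)$ (Thm. 2) |
| Sieve rule | Y | Y | $\mathsf P$ | $\le J_n+C_2J_{2n}$ (Thm. 3) |
| Any rule | | | | $\ge J_n+C_1J_{2n}$ (Thm. 4) |

*Table 1: The normative and complexity entries for $f_B^1$ and $f_B^2$ are from [2]. Those for the sieve rule are Theorem 1.*

**Related work.** Young [17] proposed electing the alternative most likely to be best. The resulting rules were studied by Procaccia, Reddi and Shah [12], Elkind and Shah [8], and in [2]. The closest minimax result is due to Xia [16], who shows that a Bayesian estimator with a neutral structure is minimax under a further condition on the parameter space. Theorem 5 shows that $f_B^2$ is far from minimax for regret.

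When the truth is a linear order, Braverman and Mossel [4] locate every alternative to within $O(\log m)$ positions from one noisy comparison per pair. Caragiannis, Procaccia and Shah [6] recover the whole order from logarithmically many Mallows votes. Both use transitivity, which our upper bounds do not assume. Shah and Wainwright [14] show that counting wins is optimal up to constants over classes of models defined by a gap between scores. On our class, counting wins fails. Work on noisy selection [1, 9] and on Condorcet winners in dueling bandits [13] lets the algorithm repeat the comparisons that matter, whereas here every pair is judged exactly $n$ times.

Several ingredients are borrowed. Taking the square root of the likelihood is a known device in Bayesian statistics [15]. The sieve is a smoothed form of repeated elimination in the spirit of Nanson's rule [11]. Its analysis uses Landau's counting argument for tournaments [10] and leave-one-out stability as in learning theory [3]. The splitting of votes in Section 6.1 is an instance of cloning as used in [5].

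## 2 Preliminaries

Let $\mathcal C$ be a set of $m$ alternatives. Let $\mathcal B(\mathcal C)$ be the set of tournaments on $\mathcal C$ and $\mathcal L(\mathcal C)$ the set of linear orders. A subscript $c$ restricts these sets to relations with *top* $c$, meaning that $c$ beats every other alternative. A profile $P$ consists of $n$ votes in $\mathcal B(\mathcal C)$. The *margin* $w(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. We write $\mathrm{Kendall}(V,W)$ for the number of pairs on which $V$ and $W$ differ, and $\mathrm{Kendall}(P,W)$ for its sum over the votes.

A voting rule returns a nonempty set of winners. It is *anonymous* and *neutral* if it treats voters and alternatives symmetrically. It is *monotone* if a winner remains a winner when some comparisons are reversed in its favor. It satisfies the *Condorcet criterion* if an alternative whose margins are all positive is the unique winner. This implies the *majority criterion*, which asks the same for the top of more than half of the votes.

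**Definition 1.** In the *Condorcet model* with dispersion $\varphi\in(0,1)$ and ground truth $W\in\mathcal B(\mathcal C)$, the votes are independent, and $V\in\mathcal B(\mathcal C)$ has probability $\varphi^{\mathrm{Kendall}(V,W)}/(1+\varphi)^{\binom m2}$. Equivalently, every comparison in every vote is reversed independently with probability $p=\varphi/(1+\varphi)$.

This is the likelihood used in [2], where it is evaluated on profiles of linear orders. We keep the full sample space. Our statistical results make no claim about votes conditioned to be linear orders.

For a pair $e=\{a,b\}$ with $a\succ_Wb$, put $\xi_e=w(a,b)$. The $\xi_e$ are independent copies of a variable $\xi$, the sum of $n$ independent signs that equal $-1$ with probability $p$. Define
$$q(x)=\Pr(\xi=x),\qquad J_n=\Pr(\xi<0)+\tfrac12\Pr(\xi=0),\qquad \rho=\Big(\frac{2\sqrt\varphi}{1+\varphi}\Big)^n,\qquad\beta=\ln\frac1\varphi .$$
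Each sign has mean $\tanh(\beta/2)\le\beta/2$. If $B_n$ is the probability mass function of a sum of $n$ fair signs, then
$$q(x)=\rho\,\varphi^{-x/2}B_n(x),\qquad q(-x)=\varphi^xq(x),\qquad E\,\varphi^{\xi/2}=\rho.\tag{1}$$
In particular $\rho\sqrt\varphi/(2n+2)\le J_n\le\rho$ and $J_{2n}\le\rho^2$.

Under the uniform prior on $\mathcal B(\mathcal C)$, the pairs are independent given $P$. Hence, as in [2, Theorem 5], the posterior probability that $a$ is the top is $e^{-S(a)}$, where
$$S(a)=\sum_{b\ne a}\ln\big(1+\varphi^{w(a,b)}\big).$$
The rule $f_B^2$ returns the minimizers of $S$.

## 3 The Minimax Framework and Two Rules

We identify a set of winners with the uniform lottery on it, and we also allow rules that return other lotteries. Let $r_a(P)$ be the probability that the rule $r$ gives to $a$. The loss $L_{top}$ of [2] is $1-r_c(P)$ if $W$ has top $c$. If $W$ has no top, every decision has loss $1$ and hence no regret. The maximum expected regret therefore takes the following form.

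**Definition 2.** For given $m,n,\varphi$, the *worst-case regret* of $r$ is
$$R(r)=\max_{c\in\mathcal C}\ \max_{W\in\mathcal B_c(\mathcal C)}E_W[1-r_c(P)],$$
and the *minimax regret* is $R^*=\inf_rR(r)$.

For $\psi\in(0,1)$ let
$$\pi^\psi_a(P)=\frac{\sum_{V\in\mathcal L_a(\mathcal C)}\psi^{\mathrm{Kendall}(P,V)}}{\sum_{V\in\mathcal L(\mathcal C)}\psi^{\mathrm{Kendall}(P,V)}}.$$
The rule $f_B^1$ with dispersion $\psi$ returns the maximizers of $\pi^\psi$.

**Definition 3.** The *tempered rule* $h$ returns the lottery $\pi^{\sqrt\varphi}(P)$.

**Lemma 1.** Let $P_{-c}$ be $P$ with $c$ deleted. Let $\mu$ be the distribution on linear orders $\sigma=(\sigma_1\succ\dots\succ\sigma_{m-1})$ of $\mathcal C\setminus\{c\}$ with $\mu(\sigma)\propto\psi^{\mathrm{Kendall}(P_{-c},\sigma)}$. Then
$$\frac1{\pi_c^\psi(P)}=\sum_{j=0}^{m-1}E_{\sigma\sim\mu}\prod_{i\le j}\psi^{w(c,\sigma_i)}.$$

**Proof.** Every linear order arises exactly once by putting $c$ above some $\sigma$ and then moving it down $j$ places. The move changes the distance from $P$ by $\sum_{i\le j}w(c,\sigma_i)$. ∎

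The second rule gradually lowers the weight of alternatives that lose too often, and then applies maximin to those that remain heavy.

**Definition 4.** Let $L_t=2\cdot6^t$, and let $T$ be the least positive integer with $L_{T+1}\ge m$. Given a $0/1$ matrix $D$ on $\mathcal C\times\mathcal C$ with zero diagonal, set $x_{T+1}\equiv1$, and for $t=T,\dots,1$ set
$$\ell_t(a)=\sum_bD(b,a)\,x_{t+1}(b),\qquad x_t(a)=x_{t+1}(a)\left(\frac{L_t}{\max\{L_t,\lceil\ell_t(a)\rceil\}}\right)^2.$$
The *penalty* of $a$ is $-\log_2x_1(a)\ge0$.

For a profile, let $D(b,a)=1$ exactly when $b\ne a$ and $w(b,a)\ge0$. Let $v$ be the resulting penalty function, and let $A_j=\{a:v(a)\le j\}$. Let $x^a_t$ and $v_a$ be the weights and penalties obtained after setting row $a$ of $D$ to zero, so that $a$ counts against nobody. Induction on the rounds gives the following fact.

(F) For $b\ne a$, the values $x_t^a(b)$ and $v_a(b)$ do not depend on the margins involving $a$. The value $v_a(a)$ is nonincreasing in each $w(a,b)$.

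**Definition 5.** For a function $u:\mathcal C\to\mathbb R$ and an integer $j$, let
$$s_j(u,a)=\begin{cases}\min\{w(a,d):d\ne a,\ u(d)\le8-j\}&\text{if }u(a)\le2+j,\\-\infty&\text{otherwise,}\end{cases}$$
where $\min\emptyset=+\infty$. The *sieve rule* is
$$f_S(P)=\{a:\ s_1(v_a,a)\ge s_{-1}(v_a,b)\text{ for all }b\ne a\}.$$

A larger $j$ gives a more generous score. So each alternative is judged with weights that it cannot influence, apart from its own, and it receives the benefit of the doubt. For $m\le13$ all penalties vanish and $f_S$ is the maximin rule.

The next lemma says that few alternatives stay heavy, and that no single alternative has much influence on the others.

**Lemma 2.**

(a) Suppose that $D(a,b)+D(b,a)\ge1$ for all distinct $a,b$ in a set $K$. Then $\sum_{a\in K}x_t(a)\le4L_t+1$ for $1\le t\le T+1$. In particular, $|A_j|\le49\cdot2^j$.

(b) Suppose that $D$ and $D'$ differ in at most $k\ge1$ entries of each column. Then their weights satisfy $2^{-k}\le x_t'(a)/x_t(a)\le2^k$ for all $t$ and $a$.

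**Proof.** (a) The case $t=T+1$ follows from $m\le L_{T+1}$. For $t\le T$ and $y\ge0$, let $U=\{a\in K:\ell_t(a)\le y\}$ and $M=\sum_{a\in U}x_{t+1}(a)$. All weights lie in $(0,1]$, so
$$yM\ge\sum_{a\in U}x_{t+1}(a)\ell_t(a)\ge\sum_{\{a,b\}\subseteq U}x_{t+1}(a)x_{t+1}(b)\ge\frac{M^2-M}2 .$$
Thus $M\le2y+1$. The factor applied to $a$ in round $t$ is at most $\int_{L_t}^\infty\mathbf 1[\ell_t(a)\le y]\,2L_t^2y^{-3}\,dy$. Summing over $a$ gives
$$\sum_{a\in K}x_t(a)\le\int_{L_t}^\infty(2y+1)\,2L_t^2y^{-3}\,dy=4L_t+1 .$$

(b) Let $\delta_t=\max_a|\ln(x'_t(a)/x_t(a))|$, so $\delta_{T+1}=0$. We have $\ell'_t(a)\le e^{\delta_{t+1}}\ell_t(a)+k$. Rounding up adds at most $1\le k$, and therefore
$$\max\{L_t,\lceil\ell_t'(a)\rceil\}\le e^{\delta_{t+1}}\Big(1+\frac{2k}{L_t}\Big)\max\{L_t,\lceil\ell_t(a)\rceil\}.$$
The same holds with $D$ and $D'$ exchanged. Hence $\delta_t\le3\delta_{t+1}+4k/L_t$. Since $L_{t+1}=6L_t$, induction gives $\delta_t\le8k/L_t\le2k/3<k\ln2$. ∎

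By (b), $\|v-v_a\|_\infty\le1$ for every $a$. By Definition 5, $\|u-u'\|_\infty\le1$ implies $s_j(u,\cdot)\le s_{j+1}(u',\cdot)$. Consequently
$$s_{-2}(v,\cdot)\le s_{-1}(v_a,\cdot)\le s_0(v,\cdot)\le s_1(v_a,\cdot)\le s_2(v,\cdot),$$
which proves the following lemma.

**Lemma 3.** Every maximizer of $s_0(v,\cdot)$ belongs to $f_S(P)$, so $f_S(P)$ is nonempty. Every $a\in f_S(P)$ satisfies $s_2(v,a)\ge s_{-2}(v,b)$ for all $b\ne a$.

## 4 Normative Properties and Computational Complexity

**Theorem 1.** The sieve rule satisfies anonymity, neutrality, monotonicity, the Condorcet criterion and the majority criterion. It can be computed exactly in polynomial time.

**Proof.** The rule uses only the margins and treats all alternatives alike, so it is anonymous and neutral.

**Monotonicity.** Reverse some comparisons in favor of a winner $a$. By (F), $v_a(b)$ is unchanged for $b\ne a$, and $v_a(a)$ does not increase. Hence $s_1(v_a,a)$ does not decrease. In $s_{-1}(v_a,b)$, the only possible changes are that $a$ joins the set over which the minimum is taken and that $w(b,a)$ falls. Neither raises this score, so $a$ still wins.

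**Majority and the Condorcet criterion.** If all margins of $c$ are positive, then $v(c)=0$ and $s_{-2}(v,c)>0$. For $a\ne c$ we have $s_2(v,a)\le w(a,c)<0$. Lemma 3 gives $f_S(P)=\{c\}$.

**Complexity.** We run Definition 4 once per alternative, with $T=O(\log m)$ rounds. Each weight is a product of $O(\log m)$ ratios of integers of size $O(m)$, so it has $O(\log^2m)$ bits. The sums $\ell_t(a)$ and the tests $x_1^a(b)\ge2^{-j}$ therefore take polynomial time in exact rational arithmetic. ∎

## 5 Worst-Case Regret

We begin with the tempered rule.

**Theorem 2.** For all $m,n,\varphi$ and every $W\in\mathcal B_c(\mathcal C)$,
$$E_W[1/h_c(P)]=1+\rho+\dots+\rho^{m-1}.$$
Consequently $R(h)<\rho$, and $f_B^1$ with dispersion $\sqrt\varphi$ has worst-case regret at most $\rho/(1-\rho)$.

**Proof.** Apply Lemma 1 with $\psi=\sqrt\varphi$. The margins $w(c,b)$ are independent copies of $\xi$ and are independent of $\mu$. By (1), the $j$-th term has expectation $\rho^j$. Jensen's inequality then gives $E\,h_c>1-\rho$.

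If $h_c>1/2$, then $c$ is the unique maximizer of $h$. By Markov's inequality, $\Pr(1/h_c-1\ge1)\le\rho/(1-\rho)$. ∎

The sieve rule replaces the Chernoff bound $\rho$ by the exact two-alternative error, up to a second-order term.

**Theorem 3.** There is an absolute constant $C_2$ such that $R(f_S)\le J_n+C_2J_{2n}$ for all $m,n,\varphi$.

**Proof.** Fix $W\in\mathcal B_c(\mathcal C)$. Call the profile *regular* if

1. $v(c)=0$, and
2. $\xi_e+\xi_{e'}>0$ for all distinct pairs $e,e'\subseteq A_{10}$.

We first show that irregular profiles are rare. We then show that on a regular profile, $c$ has at most one rival, whose identity does not depend on the margins of $c$.

**Lemma 4.** The profile is irregular with probability at most $C_2J_{2n}$.

*Proof.* Let $\varepsilon=\Pr(\xi\le0)$, and let $\xi'$ be an independent copy of $\xi$. Then $\varepsilon^2\le\Pr(\xi+\xi'\le0)\le2J_{2n}$.

Condition 1 holds if $\ell_t(c)\le L_t$ for all $t$. By Lemma 2(b), $\ell_t(c)\le2X_t$, where
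$$X_t=\sum_{b\ne c}\mathbf 1[w(c,b)\le0]\,x^c_{t+1}(b).$$
Condition on $P_{-c}$. By (F), $X_t$ is then a sum of independent variables in $[0,1]$. By Lemma 2(a) with $K=\mathcal C\setminus\{c\}$, its mean is at most $\varepsilon(4L_{t+1}+1)\le25\varepsilon L_t$. The Chernoff bound $\Pr(X\ge y)\le(e\,EX/y)^y$ gives
$$\Pr(X_t\ge L_t/2)\le(50e\varepsilon)^{6^t}.$$
If $50e\varepsilon\le1/2$, these bounds sum over $t\ge1$ to at most $(50e\varepsilon)^2$. Otherwise $(100e\varepsilon)^2>1$. In both cases condition 1 fails with probability at most $2(100e)^2J_{2n}$.

For condition 2, fix distinct pairs $e,e'$. Replace their margins by fresh independent copies, and let $A'_j$ be the resulting sets. At most two entries in each column of $D$ change, so $A_{10}\subseteq A'_{12}$ by Lemma 2(b). The set $A'_{12}$ is independent of the original $(\xi_e,\xi_{e'})$ and has the same distribution as $A_{12}$. Hence
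$$\Pr(\xi_e+\xi_{e'}\le0,\ e\cup e'\subseteq A_{10})\le2J_{2n}\Pr(e\cup e'\subseteq A_{12}).$$
Summing over $e,e'$ gives at most $2J_{2n}E|A_{12}|^4\le2(49\cdot2^{12})^4J_{2n}$. So $C_2=10^{22}$ suffices. ∎

Let $F=\{b\ne c:v_c(b)\le5\}$, so that $A_4\setminus\{c\}\subseteq F\subseteq A_6$. Let $a^*$ be the member of $F$ that beats all other members of $F$ in $W$, if there is one. By (F), $a^*$ is determined by $W$ and $P_{-c}$.

**Lemma 5.** Suppose the profile is regular and $a\ne c$ is a winner. Then $a=a^*$ and $w(c,a)\le0$. If $w(c,a)=0$, then $c$ is also a winner.

*Proof.* By Lemma 3 and $v(c)=0$, we have $s_2(v,a)\ge s_{-2}(v,c)>-\infty$. Thus $a\in A_4$. Choose $d\in A_{10}\setminus\{c\}$ with $w(c,d)=s_{-2}(v,c)$.

Consider any $b\in A_6$ with $b\succ_Wa$. Then
$$-\xi_{\{a,b\}}=w(a,b)\ge s_2(v,a)\ge w(c,d)=\xi_{\{c,d\}}.$$
By regularity the two pairs coincide, so $b=c$ and $d=a$. Hence no member of $F$ beats $a$ in $W$, and $a=a^*$. The choice $b=c$ is always available, so indeed $d=a$, and the display gives $w(c,a)\le0$.

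If $w(c,a)=0$, then $w(c,b)\ge0$ for all $b\in A_{10}\setminus\{c\}$. It follows that $s_0(v,c)\ge0\ge s_0(v,b)$ for all $b\ne c$. By Lemma 3, $c$ wins. ∎

On a regular profile the loss is therefore $0$ if $a^*$ does not exist. Otherwise it is at most $\mathbf 1[w(c,a^*)<0]+\frac12\mathbf 1[w(c,a^*)=0]$. Given $P_{-c}$, the margin $w(c,a^*)$ is distributed as $\xi$, so this bound has expectation $J_n$. Adding the probability in Lemma 4 proves the theorem. ∎

No rule can remove the second term.

**Theorem 4.** There is an absolute constant $C_1>0$ such that, for all $m\ge3$, $n$ and $\varphi$, every rule has expected loss at least $J_n+C_1J_{2n}$ for some $W\in\mathcal L(\mathcal C)$.

**Proof.** Let $W$ rank three alternatives $1,2,3$ first, in uniformly random order, followed by the others in a fixed order. The triple $(x,y,z)=(w(1,2),w(2,3),w(3,1))$ is a sufficient statistic. Let $Q_{abc}$ be its probability when $a\succ_Wb\succ_Wc$. Below, $\{a,b,c\}=\{1,2,3\}$.

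Every rule succeeds with probability at most $\frac16\sum_{x,y,z}\max_a(Q_{abc}+Q_{acb})$. We compare this with an observer who is told which of the three is last. For each $c$,
$$\sum_{x,y,z}\max\{Q_{abc},Q_{bac}\}=\sum_x\max\{q(x),q(-x)\}=2(1-J_n).$$
So the average loss of any rule is at least $J_n+\frac16\sum_{x,y,z}\Delta$, where
$$\Delta=\sum_c\max\{Q_{abc},Q_{bac}\}-\max_a(Q_{abc}+Q_{acb}).$$
We have $\Delta\ge0$, because two orders with the same top have different last elements.

We keep only the triples with $x\ge0$ and $\sqrt n\le z\le y$. Put $X=\varphi^x$, $Y=\varphi^y$, $Z=\varphi^z$ and $Q=q(x)q(y)q(z)$. By (1),
$$(Q_{123},Q_{213},Q_{231},Q_{321},Q_{312},Q_{132})=Q\cdot(Z,XZ,X,XY,Y,YZ).$$
Since $X\le1$ and $Y\le Z\le1$,
$$\Delta=Q\min\{X+Y(1-Z),\ Y+Z(1-X),\ Z+X(1-Y)\}\ \ge\ QY\max\{X,1-Z\}.$$

We claim that $\sum_{x\ge0}q(x)\max\{X,1-Z\}\ge1/8$. If $\varphi^{\sqrt n}\le1/2$, this follows from $1-Z\ge1/2$ and $\Pr(\xi\ge0)\ge1/2$. Otherwise $\beta\sqrt n<1$, so $E|\xi|\le n\beta/2+\sqrt n\le2\sqrt n$. Jensen's inequality then gives
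$$\sum_{x\ge0}q(x)\varphi^x\ge\tfrac12E\varphi^{|\xi|}\ge\tfrac12\varphi^{2\sqrt n}\ge\tfrac18.$$

Writing $y=z+2i$ and using (1), we obtain
$$\frac16\sum\Delta\ \ge\ \frac{\rho^2}{48}\sum_{i\ge0}\varphi^i\sum_{z\ge\sqrt n}B_n(z)B_n(z+2i).\tag{2}$$
Let $G=\sum_{0\le i\le\sqrt n}\varphi^i$. By the de Moivre–Laplace local limit theorem, there is an absolute $n_0$ such that $B_n(x)=\Omega(1/\sqrt n)$ whenever $n\ge n_0$, $|x|\le4\sqrt n$ and $x\equiv n\pmod 2$. For such $n$, the terms with $z\le2\sqrt n$ and $i\le\sqrt n$ show that (2) is $\Omega(\rho^2G/\sqrt n)$. For $n<n_0$, the single term $i=0$, $z=n$ gives the same bound, because $G=O(1)$.

Finally, $B_{2n}\le1/\sqrt n$ everywhere, and $\varphi^i\le G/\sqrt n$ for $i>\sqrt n$. Therefore
$$J_{2n}\le\rho^2\sum_{i\ge0}B_{2n}(2i)\varphi^i\le2\rho^2G/\sqrt n.$$
So (2) is at least an absolute constant times $J_{2n}$. ∎

## 6 Asymptotic Comparisons

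By Theorems 2 and 3, the number of voters needed for a given accuracy is bounded independently of $m$. We now show that this is false for $f_B^2$, and that no other choice of its score function repairs it.

Call a rule *local* if it returns the alternatives $a$ that maximize some function of the multiset $\{w(a,b):b\ne a\}$. The function may depend on $m,n,\varphi$. Examples are $f_B^2$, its approximation $g$ in [2], Borda, Copeland and maximin.

**Theorem 5.** Fix $\varphi$ and $\eta\in(0,1)$, put $I=\ln\frac{1+\varphi}{2\sqrt\varphi}$, and let $m\to\infty$ with $n=n(m)\ge1$.

(a) If $n\ge(1+\eta)\ln m/I$, then $R(f_B^2)\to0$.

(b) If $n\le(1-\eta)\ln m/I$ and $W$ is a linear order, then the probability that $f_B^2(P)$ contains the top of $W$ tends to $0$.

(c) If $mp^n\to\infty$ and $W$ is a linear order, then the expected loss of every local rule tends to $1$.

**Proof.** (a) Let $c$ be the top. Since $\ln(1+y^2)\le y$ for $y\ge0$, (1) gives $E\,S(c)\le m\rho\le m^{-\eta}$. By Markov's inequality, $S(c)<\ln2$ with probability tending to $1$. In that case $c$ has posterior probability above $1/2$ and is the unique winner.

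For (b) and (c), let $W=(c_1\succ\dots\succ c_m)$ and fix an integer $k$. It suffices to bound the limit superior of the success probability by $1/k$.

(b) Let $Y(x)=\ln(1+\varphi^x)$. For $|x|\le n$ we have $0\le Y(x)\le M$, where $M=\ln2+n\beta=O(\log m)$. For $i\le k$, put $U_i=\sum_{j>k}Y(w(c_i,c_j))$. The $U_i$ are independent and identically distributed, and $0\le S(c_i)-U_i\le kM$. Moreover,
$$\operatorname{Var}U_i\ge(m-k)\Pr(\xi\le0)\Pr(\xi\ge1)\,(Y(0)-Y(1))^2=\Omega(m^\eta/\log m),$$
because $\Pr(\xi\ge1)\ge1/4$, $\Pr(\xi\le0)=\Omega(\rho/n)$ and $m\rho\ge m^\eta$.

Thus $M=o(\sqrt{\operatorname{Var}U_i})$. By the Lindeberg central limit theorem, the standardized $U_i$ converge to independent standard normal variables. If $c_1$ wins, then $U_1\le U_i+kM$ for all $i\le k$. The probability of this event tends to $1/k$.

(c) Compare a multiset of $N$ independent copies of $\xi$ with a multiset of $N-1$ copies and one fixed value $x$ in the support of $\xi$. The likelihood ratio of the second to the first is $N_x/(Nq(x))$, where $N_x$ is the multiplicity of $x$. Under the first law $N_x$ is binomial, so the total variation distance is at most $(Nq(x))^{-1/2}\le(Np^n)^{-1/2}$.

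Condition on the margins among $c_1,\dots,c_k$. Their $k$ multisets are then independent, and each consists of $m-k$ copies of $\xi$ and $k-1$ fixed values. Replace the fixed values, one at a time, by fresh copies of $\xi$. This changes the joint law by at most $k^2((m-k)p^n)^{-1/2}=o(1)$ in total variation.

After the replacement the $k$ multisets are exchangeable. So the uniform lottery on the best-scoring alternatives among $c_1,\dots,c_k$ selects $c_1$ with probability $1/k$. On every profile, the rule gives $c_1$ at most as much probability as this lottery does. ∎

For example, at $n=\lfloor(1-\eta)\ln m/I\rfloor$, the worst-case regret of $f_B^2$ tends to $1$, while that of the sieve rule is $O(m^{-(1-\eta)})$.

### 6.1 Weak Electorates

Let $\kappa=n\beta^2$. When $\kappa$ is small, $J_n$ is close to $1/2$ and Theorem 3 says nothing. Theorem 2 still guarantees success probability $1-\rho=\Theta(\kappa)$. The optimum exceeds this by a factor of order $\sqrt{\ln(1/\kappa)}$.

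**Theorem 6.** There is an absolute constant $\kappa_0>0$ such that, whenever $\kappa\le\kappa_0$ and $m\ge1/\kappa$,
$$1-R^*=\Theta\big(\kappa\sqrt{\ln(1/\kappa)}\big),$$
with absolute implied constants. The upper bound on the success probability holds even if $W$ is known to be a linear order.

The rule in the proof is randomized, and we do not claim that it runs in polynomial time.

**Proof.** **A rule attaining the bound.** We first split the profile into two. Treat each reported comparison separately. With probability $(1+\varphi)/(1+\sqrt\varphi)^2$, copy it to both new profiles. Otherwise give them opposite comparisons, in random order. The outcomes (right, right), (right, wrong), (wrong, right) and (wrong, wrong) then have probabilities proportional to $1,\sqrt\varphi,\sqrt\varphi,\varphi$. So the new profiles $P'$ and $P''$ are independent samples from the Condorcet model with dispersion $\sqrt\varphi$.

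Apply the tempered rule for that model to $P'$. The corresponding value of $\rho$ is $\cosh(\beta/4)^{-n}\le(1+\kappa/32)^{-1}$. By Theorem 2, the top $c$ satisfies $E[1/h_c]\le33/\kappa$. Hence the set $K=\{a:h_a(P')\ge\kappa/66\}$ contains $c$ with probability at least $1/2$, and $|K|\le66/\kappa$. If $K$ is empty, choose arbitrarily.

Otherwise, let $w''$ denote the margins of $P''$, and choose $a\in K$ with probability proportional to
$$X_a=\exp\Big(\lambda\sum_{b\in K\setminus\{a\}}w''(a,b)\Big),\qquad\lambda=\beta\sqrt{\ln(1/\kappa)/132}\le1.$$
Fix $K\ni c$. Put $\gamma=\tanh(\beta/4)$. A margin of $P''$, taken in the true direction, has moment generating function $M(\lambda)=(\cosh\lambda+\gamma\sinh\lambda)^n$. We need three estimates.

- Since $(\ln M)''\le n$, we have $M(2\lambda)\le e^{n\lambda^2}M(\lambda)^2$. Hence $EX_c^2\le e^{n\lambda^2|K|}(EX_c)^2\le\kappa^{-1/2}(EX_c)^2$.
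- For $a\ne c$, the margin of $\{a,c\}$ cancels in $X_aX_c$. Hence $E[X_aX_c]=EX_a\,EX_c/(M(\lambda)M(-\lambda))\le EX_a\,EX_c$.
- Let $l(a)$ be the number of members of $K$ that beat $a$ in $W$. Then $EX_a=\theta^{l(a)}EX_c$, where $\theta=M(-\lambda)/M(\lambda)\le e^{-2n\gamma\tanh\lambda}$. Among any $i$ alternatives, one loses to at least $(i-1)/2$ others. So the $i$-th smallest value of $l$ is at least $(i-1)/2$, and
$$\sum_{a\in K}\theta^{l(a)}\le\frac1{1-\sqrt\theta}\le1+\frac1{n\gamma\tanh\lambda}.$$

We have $n\gamma\tanh\lambda=\Omega(n\beta\lambda)=\Omega(\kappa\sqrt{\ln(1/\kappa)})$. By the Cauchy–Schwarz inequality,
$$E\frac{X_c}{\sum_aX_a}\ge\frac{(EX_c)^2}{E[X_c\sum_aX_a]}\ge\Big(\kappa^{-1/2}+1+\frac1{n\gamma\tanh\lambda}\Big)^{-1}=\Omega\big(\kappa\sqrt{\ln(1/\kappa)}\big).$$

**No rule does better.** Let $N=\lfloor1/\kappa\rfloor-1$ and $t=\lfloor N/\sqrt{\ln N}\rfloor$. Let $W$ rank $N+1$ given alternatives first, in uniformly random order, followed by the others in a fixed order. Comparisons involving the others carry no information, so we delete those alternatives.

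The posterior probability that $a$ is the top is $\pi_a=\pi_a^\varphi(P)$. For any $\tau>0$ and any fixed $c$, symmetry bounds the success probability of every rule by
$$E\max_a\pi_a\le\tau+\sum_aE\big[\pi_a\mathbf 1[\pi_a>\tau]\big]=\tau+\Pr(\pi_c>\tau\mid c\text{ is the top}).\tag{3}$$

Condition from now on on $c$ being the top. The other $N$ alternatives are in uniformly random order. The distribution $\mu$ of Lemma 1, with $\psi=\varphi$, is the posterior of that order given $P_{-c}$. Let $\alpha_j(b)$ be the $\mu$-probability that $b$ is among the first $j$. The next lemma says that this posterior is spread out.

**Lemma 6.** $\Pr(\|\alpha_t\|_2^2>6t^2/N)\le e^{-t^2/N}$.

*Proof.* For a subset $H$ of the $N$ alternatives, let $\mathcal E_H$ be the event that all of $H$ is among the first $t$. Let $O$ be the number of alternatives that are among the first $t$ in both of two independent draws from $\mu$. Then $\|\alpha_t\|_2^2=E_{\mu\otimes\mu}O$, and by Jensen's inequality
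$$2^{\|\alpha_t\|_2^2}\le E_{\mu\otimes\mu}2^O=\sum_H\mu(\mathcal E_H)^2.$$

Fix $H$, and let $\omega$ be the true relative order of the alternatives outside $H$. Under the prior, $\mathcal E_H$ is independent of $\omega$ and has probability at most $(t/N)^{|H|}$. Jensen's inequality and Bayes' rule give
$$E\,\mu(\mathcal E_H)^2\le E\big[\Pr(\mathcal E_H\mid P_{-c},\omega)^2\big]=\Pr(\mathcal E_H)^2\ E_\omega\sum_{P_{-c}}\frac{\Pr(P_{-c}\mid\mathcal E_H,\omega)^2}{\Pr(P_{-c}\mid\omega)}.$$
The function $x^2/y$ is jointly convex. So the last sum is at most the maximum, over orders $\sigma,\sigma'$ extending $\omega$, of
$$\sum_{P_{-c}}\frac{\Pr(P_{-c}\mid\sigma)^2}{\Pr(P_{-c}\mid\sigma')}=(2\cosh\beta-1)^{n\,\mathrm{Kendall}(\sigma,\sigma')}\le e^{\kappa N|H|}\le e^{|H|}.$$
Here we used $2\cosh\beta-1\le e^{\beta^2}$ and $\mathrm{Kendall}(\sigma,\sigma')\le N|H|$.

Summing over $H$ gives $E\,2^{\|\alpha_t\|_2^2}\le(1+et^2/N^2)^N\le\exp(et^2/N)$. Since $6\ln2>e+1$, Markov's inequality finishes the proof. ∎

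Fix $P_{-c}$ with $\|\alpha_t\|_2^2\le6t^2/N$. By Lemma 1 and Jensen's inequality,
$$\frac1{\pi_c}\ge\sum_{j=1}^te^{-\Lambda_j},\qquad\text{where }\Lambda_j=\beta\sum_{b\ne c}\alpha_j(b)\,w(c,b).$$
Each $\Lambda_j$ is a weighted sum of independent signs. Since $\sum_b\alpha_j(b)=j$, its mean is at most $j\kappa/2\le1$. Since $\alpha_j\le\alpha_t$ pointwise, the squares of its coefficients sum to at most $6\kappa t^2/N\le6/\ln N$. Hoeffding's inequality gives
$$\Pr(\Lambda_j>6)\le e^{-25\ln N/12}\le N^{-2}.$$
Together with Lemma 6, this shows that $\pi_c\le e^6/t$ except with probability at most $1/N+e^{-t^2/N}=O(1/N)$. Taking $\tau=e^6/t$ in (3) bounds the success probability by $O(\sqrt{\ln N}/N)=O(\kappa\sqrt{\ln(1/\kappa)})$. ∎

## 7 Conclusions

In the Condorcet model with tournament votes and fixed noise, choosing the best of arbitrarily many alternatives is, to first order as $n\to\infty$, no harder than choosing the better of two. This accuracy is compatible with polynomial time, monotonicity and the Condorcet criterion, but the uniform-prior Bayesian estimator does not achieve it.

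Several questions remain. We have not optimized $C_2$, and the exact coefficient of $J_{2n}$ is open. The sieve rule can be indecisive when no alternative stands out, and it would be useful to have a more decisive rule with the same guarantees. We also leave open whether a polynomial-time rule attains the bound of Theorem 2 for all parameters, and what the minimax regret is when votes are conditioned to be linear orders.
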